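# Long-Coherence Capacity Regions of Broadcast Channels with Two Unordered State Components Known at the Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private messages over a two-receiver broadcast channel in which each receiver sees one of two channel components. The choice is known only at the receivers and is redrawn independently every $L$ transmissions. For any two finite-alphabet components, we show that as $L\to\infty$ the capacity region converges to a region obtained by explicit affine maps from the fixed-composition capacity regions of the stateless broadcast channel formed by the components. The limit is an outer bound for every $L$, and it has a single-letter form when one component is deterministic. For any two Gaussian vector components, degraded or not, we show that the limit is the state-averaged dirty paper coding region, although the sender never learns the state. Finally, we give a four-input channel for which no finite $L$ attains the limit.

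## I. Introduction

Consider two memoryless channels $p(\tilde y_1|x)$ and $p(\tilde y_2|x)$ with a common input, called the *components*. A sender wishes to deliver independent uniform messages $M_1$ and $M_2$ to two receivers. Time is divided into blocks of $L$ transmissions. In each block, receiver $j$ has a state $S_j\in\{1,2\}$ with $\mathsf P\{S_j=1\}=p_j=1-\bar p_j$, and it observes

$$
\mathbf Y_j=(S_j,\tilde Y_{S_j}^L).\tag{1}
$$

The states are i.i.d. across blocks and unknown to the sender. Let $\mathscr C_L$ be the capacity region, in bits per transmission, under average error probability. It depends only on the two marginal channels [2]. Time division is optimal when $p_1=p_2$, so we assume that

$$q=p_1-p_2>0.$$

We call the stateless channel $X\to(\tilde Y_1,\tilde Y_2)$ the *component BC*.

Few exact results are known for broadcast channels whose state is unknown to the sender. Tse and Yates [3] solved a layered erasure model and approximated the scalar Gaussian fading model. With several antennas, the best dirty paper precoder depends on the state. Bennatan and Burshtein [4] optimized a state-independent precoder, and Hindy and Nosratinia [5] bounded the loss of such a precoder on the fading dirty paper channel by a constant. Gains from staggered or unequal coherence intervals were found in [6], [7]. In (1), both receivers have the same coherence intervals.

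The closest work is that of Kim and El Gamal [1], who introduced model (1) with $L=1$. They found its capacity region for deterministic components and for several classes of ordered components, including degraded Gaussian vector channels. Each of these results starts from a solved class of component BCs. This suggests a general question: does a solution of the component BC always give a solution of the channel with state? Two basic solved classes, the semideterministic channels and the nondegraded Gaussian vector channels, are not covered in [1].

In this paper we answer the question affirmatively in the limit of long coherence, provided that the component BC is solved at each input composition. Section II expresses $\lim_L\mathscr C_L$ through the operational capacity regions of the component BC. The result needs no formula for those regions, such as the one announced in [10]. In particular, it holds when Marton's inner bound [8] is not tight, which can happen [9]. Section III gives the limit in closed form for Gaussian vector components. Section IV shows that the limit in $L$ cannot be removed in general.

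## II. Arbitrary finite-alphabet state components

For a pmf $\pi$ on $\mathcal X$, let $I_j(\pi)=I(X;\tilde Y_j)$ with $X\sim\pi$. The *composition* of a random word $X^m$ is the average of its $m$ marginal pmfs. The composition of a code is that of its transmitted word.

**Definition 1.** The region $\tilde{\mathscr C}(\pi)$ is the set of pairs $(r_1,r_2)$ for which the component BC has codes of lengths $m=1,2,\ldots$ whose rates tend to $(r_1,r_2)$, whose compositions tend to $\pi$, and whose error probabilities tend to zero.

Fano's inequality gives $r_j\le I_j(\pi)$, and the region contains $(I_1(\pi),0)$ and $(0,I_2(\pi))$. The set $\{(\pi,r):r\in\tilde{\mathscr C}(\pi)\}$ is closed by diagonalization and convex by time sharing.

**Theorem 1.** *Let the components have finite alphabets. Let $\mathscr R^*$ be the set of nonnegative pairs $(R_1,R_2)$ such that*

$$
\begin{aligned}
R_1&\le p_1r_1+\bar p_1\big(I_2(\pi)-r_2\big),\\
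R_2&\le \bar p_2r_2+p_2\big(I_1(\pi)-r_1\big)
\end{aligned}\tag{2}
$$

*for some $\pi$ and some $(r_1,r_2)\in\tilde{\mathscr C}(\pi)$. Then $\mathscr C_L\subseteq\mathscr R^*$ for every $L\ge1$, and $\mathscr C_L\to\mathscr R^*$ in Hausdorff distance as $L\to\infty$.*

In particular, let $\tilde C_{\rm sum}(\pi)$ be the largest sum rate in $\tilde{\mathscr C}(\pi)$. Then the sum capacity converges to

$$
\max_\pi\big[p_2I_1(\pi)+\bar p_1I_2(\pi)+q\,\tilde C_{\rm sum}(\pi)\big].
$$

The region $\mathscr R^*$ is compact and convex, since $I_1$ and $I_2$ are continuous and concave.

Both directions of the proof use Marton's inner bound [8], [2, Ch. 8]. For a memoryless broadcast channel and any Markov chain $(W,U,V)\to X\to(Y_1,Y_2)$, it states that the capacity region contains all nonnegative pairs with

$$
\begin{aligned}
R_1&\le I(W,U;Y_1),\qquad R_2\le I(W,V;Y_2),\\
R_1+R_2&\le\min_j I(W;Y_j)+I(U;Y_1|W)+I(V;Y_2|W)-I(U;V|W).
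\end{aligned}\tag{3}
$$

The transmitted word in Marton's scheme is typical with high probability. The codes can therefore be chosen with compositions tending to the pmf of $X$.

We also need the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $X^m$ have composition $\pi$. Concatenate $\lfloor L/m\rfloor$ independent copies, pad to length $L$ with a fixed letter, and apply an independent uniform permutation $\Pi$ to the positions. The resulting input $\mathbf X$ satisfies $I(\mathbf X;\tilde Y_j^L)/L\to I_j(\pi)$ as $L\to\infty$, for $j=1,2$.*

From now on, $\mathbf A=\tilde Y_1^L$ and $\mathbf B=\tilde Y_2^L$ denote the component outputs in a block.

### A. Achievability

We use a code for the component BC as an inner code in each block. In either state, a receiver can then decode one of the two inner messages, which is either its own signal or its interference. An outer code across blocks collects the information from both states.

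Fix $(r_1,r_2)\in\tilde{\mathscr C}(\pi)$, write $I_j=I_j(\pi)$, and let $(R_1^*,R_2^*)$ be the right sides of (2). Apply the construction of Lemma 1 to the transmitted word of the length-$m$ code in Definition 1. Let $U$ and $V$ be the lists of first and second inner messages. Then $\Pi,U,V$ are independent and determine $\mathbf X$.

Write $\approx$ when the difference of two quantities, divided by $L$, vanishes as $L\to\infty$ and then $m\to\infty$. Given $\Pi$, the permutation can be undone. Fano's inequality for each inner codeword thus gives

$$
H(U|\mathbf A,\Pi)\approx0,\qquad H(V|\mathbf B,\Pi)\approx0.
$$

Also $H(U)\approx Lr_1$ and $H(V)\approx Lr_2$. Hence

$$
I(U;\mathbf A|\Pi)\approx I(U;\mathbf A|\Pi,V)\approx Lr_1,\qquad
I(V;\mathbf B|\Pi)\approx I(V;\mathbf B|\Pi,U)\approx Lr_2.
$$

Let $d_1=I(\Pi;\mathbf A)$ and $d_2=I(\Pi;\mathbf B)$. By Lemma 1,

$$
LI_1\approx I(\mathbf X;\mathbf A)=d_1+I(V;\mathbf A|\Pi)+I(U;\mathbf A|\Pi,V).
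$$

Thus $I(V;\mathbf A|\Pi)\approx L(I_1-r_1)-d_1$. In the same way, $I(U;\mathbf B|\Pi)\approx L(I_2-r_2)-d_2$. Averaging over the states gives

$$
\begin{aligned}
I(U;\mathbf Y_1|\Pi)&\approx LR_1^*-\bar p_1d_2,\\
I(V;\mathbf Y_2|\Pi)&\approx LR_2^*-p_2d_1,\\
I(\Pi;\mathbf Y_j)&=p_jd_1+\bar p_jd_2\ \ge\ p_2d_1+\bar p_1d_2,\qquad j=1,2.
\end{aligned}\tag{4}
$$

Now apply (3) to the block channel with $W=\Pi$. We have $I(U;V|\Pi)=0$, and the last line of (4) covers both losses in the first two lines. So for any $\delta>0$, all three bounds hold for $((R_1^*-\delta)^+,(R_2^*-\delta)^+)$ if $m$ is large and $L$ is large enough given $m$.

The distance from each point of $\mathscr R^*$ to $\mathscr C_L$ therefore tends to zero. The convergence is uniform because $\mathscr R^*$ is compact.

### B. Converse

The idea is to extract a rate pair for the component BC from the blocks in which the two receivers see different components.

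Fix $L$ and a code with $n$ blocks, length $N=nL$, rates $(R_1,R_2)$, and composition $\pi$. Write $I_j=I_j(\pi)$. Couple the receivers through i.i.d. labels $T_1,\ldots,T_n$, independent of the messages, as follows.

| Label | Probability | Receiver 1 sees | Receiver 2 sees |
|---|---|---|---|
| $\mathsf a$ | $p_2$ | $\mathbf A_i$ | $\mathbf A_i$ |
| $\mathsf b$ | $\bar p_1$ | $\mathbf B_i$ | $\mathbf B_i$ |
| $\mathsf d$ | $q$ | $\mathbf A_i$ | $\mathbf B_i$ |

This coupling has the correct marginals. Let $\mathcal D=\{i:T_i=\mathsf d\}$. Let $W_i$ consist of $T_i$ and, if $i\notin\mathcal D$, the shared output in block $i$. Put $W=(W_1,\ldots,W_n)$, and let $W_{-i}$ be $W$ without $W_i$. We may give the two receivers $(W,\mathbf A_{\mathcal D})$ and $(W,\mathbf B_{\mathcal D})$, respectively. Define $\alpha,\beta,\sigma$ by

$$
\begin{aligned}
qN\alpha&=I(X^N;\mathbf A_{\mathcal D}|W,M_2),\qquad
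qN\beta=I(X^N;\mathbf B_{\mathcal D}|W,M_2),\\
qN\sigma&=I(M_1;\mathbf A_{\mathcal D}|W)+I(M_2;\mathbf B_{\mathcal D}|W)-I(M_1;M_2|W).
\end{aligned}
$$

**Lemma 2.** *Along any sequence of codes with bounded rates, growing length, and vanishing error probability,*

$$R_1+R_2\le p_2I_1+\bar p_1I_2+q\sigma+o(1),\tag{5}$$

$$R_2\le p_2(I_1-\alpha)+\bar p_2(I_2-\beta)+o(1),\tag{6}$$

$$\sigma\le\alpha+I_2-\beta.\tag{7}$$

*Proof.* Since the messages are independent,

$$I(M_1;W)+I(M_2;W)+I(M_1;M_2|W)=I(M_1,M_2;W).$$

By memorylessness and concavity, the right side is at most $N(p_2I_1+\bar p_1I_2)$. Adding the two Fano inequalities now gives (5).

For (7), add the bounds

$$
\begin{aligned}
I(M_1;\mathbf A_{\mathcal D}|W)-I(M_1;M_2|W)&\le I(M_1;\mathbf A_{\mathcal D}|W,M_2)\le qN\alpha,\\
I(M_2;\mathbf B_{\mathcal D}|W)&=I(X^N;\mathbf B_{\mathcal D}|W)-qN\beta\le qN(I_2-\beta).
\end{aligned}
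$$

For (6), we use quantities similar to the extrinsic information functions of coding theory [16]:

$$a_i=I(\mathbf X_i;\mathbf A_i|M_2,W_{-i}),\qquad b_i=I(\mathbf X_i;\mathbf B_i|M_2,W_{-i}).$$

The outputs are conditionally independent given the input. Moreover, $T_i$ is independent of $(M_2,W_{-i},\mathbf X_i,\mathbf A_i,\mathbf B_i)$, and $W_i$ contains no output when $T_i=\mathsf d$. Subadditivity therefore gives $qN\alpha\le q\sum_ia_i$ and $qN\beta\le q\sum_ib_i$, that is,

$$N\alpha\le\sum_ia_i,\qquad N\beta\le\sum_ib_i.\tag{8}$$

Since $(M_2,W_{-i})\to\mathbf X_i\to W_i$ is a Markov chain,

$$
I(X^N;W|M_2)=\sum_iI(\mathbf X_i;W_i|M_2,W^{i-1})
\ge\sum_iI(\mathbf X_i;W_i|M_2,W_{-i})=\sum_i(p_2a_i+\bar p_1b_i).\tag{9}
$$

It follows that

$$
\begin{aligned}
I(M_2;W,\mathbf B_{\mathcal D})&=I(X^N;W,\mathbf B_{\mathcal D})-I(X^N;W|M_2)-qN\beta\\
&\le N(p_2I_1+\bar p_2I_2)-N(p_2\alpha+\bar p_1\beta)-qN\beta.
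\end{aligned}
$$

As $\bar p_1+q=\bar p_2$, Fano's inequality yields (6). ∎

**Lemma 3.** *Put $r_2=I_2-\beta$ and $r_1=\sigma-r_2$. If $r_1>0$, then $(r_1,r_2)\in\tilde{\mathscr C}(\pi)$.*

*Proof.* Consider any $m\ge1$ and finite random variables $(W',U,V)\to X^m\to(\tilde Y_1^m,\tilde Y_2^m)$. Say that they *generate* $(\pi',\sigma',\beta')$ if $X^m$ has composition $\pi'$ and

$$
m\beta'=I(X^m;\tilde Y_2^m|W',V),\qquad
m\sigma'\le I(U;\tilde Y_1^m|W')+I(V;\tilde Y_2^m|W')-I(U;V|W').
$$

Let $\mathcal G$ be the closure of the set of generated triples. Concatenating independent copies shows that $\mathcal G$ is convex.

We first show that $(\pi,\sigma,\beta)\in\mathcal G$. Condition on a label sequence $\tau$ for which $\mathcal D(\tau)$ is nonempty. Then $(W,M_1,M_2,\mathbf X_{\mathcal D})$ generates a triple with $m=L|\mathcal D(\tau)|$, where we take equality in the condition on $\sigma'$. Average these triples with the weights $\mathsf P\{T^n=\tau\}|\mathcal D(\tau)|/(qn)$, which sum to one. The first coordinate of the average is $\pi$, because the labels are independent of the input. The third is $\beta$. The second is at least $\sigma$, because the event $\mathcal D=\emptyset$ contributes a nonpositive amount to $\sigma$. Lowering the second coordinate preserves membership in $\mathcal G$.

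Since $\{(\pi,r):r\in\tilde{\mathscr C}(\pi)\}$ is closed, it remains to prove the lemma for a generated triple. Let $r_2'=I_2(\pi')-\beta'$ and $r_1'=\sigma'-r_2'>0$. Then

$$0\le I(V;\tilde Y_2^m|W')=I(X^m;\tilde Y_2^m|W')-m\beta'\le mr_2',$$

and consequently $I(U;\tilde Y_1^m|W')\ge mr_1'$.

Take $k$ independent copies and permute the $km$ input positions by an independent uniform permutation $\Pi$. Apply (3) to the $km$-letter component BC with auxiliaries $((\Pi,W'^k),U^k,V^k)$. The first bound is at least $kmr_1'$, and the sum bound is at least $km\sigma'$. By Lemma 1, the second bound equals

$$I(X^{km};\tilde Y_2^{km})-km\beta'=km\,(r_2'-o(1)).$$

Letting $k\to\infty$ gives $(r_1',r_2')\in\tilde{\mathscr C}(\pi')$. ∎

To finish the converse, fix $\lambda\ge1$ and let $r_1,r_2$ be as in Lemma 3. There are two cases.

- **$r_1>0$.** By Lemma 3, the right sides $(R_1^*,R_2^*)$ of (2) form a point of $\mathscr R^*$. Inequality (5) says that $R_1+R_2\le R_1^*+R_2^*+o(1)$. Inequality (7) says that $r_1\le\alpha$, so (6) gives $R_2\le R_2^*+o(1)$. Hence $R_1+\lambda R_2\le R_1^*+\lambda R_2^*+o(1)$.

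- **$r_1\le0$.** Here $\sigma\le I_2$. By (5), $R_1+\lambda R_2\le\lambda(p_2I_1+\bar p_2I_2)+o(1)$. The point $(0,p_2I_1+\bar p_2I_2)$ is in $\mathscr R^*$, as we see by substituting the pair $(0,I_2)$ into (2).

Thus the maximum of $R_1+\lambda R_2$ over $\mathscr C_L$ is at most its maximum over $\mathscr R^*$.

Exchanging both the receivers and the components replaces $(p_1,p_2)$ by $(\bar p_2,\bar p_1)$ and preserves the form of (2). So the same conclusion holds for $\lambda R_1+R_2$. Since $\mathscr R^*$ is compact, convex, and closed under lowering rates, $\mathscr C_L\subseteq\mathscr R^*$. This proves Theorem 1. ∎

**Example 1 (one deterministic component).** Let $\tilde Y_1=f_1(X)$ and let $\tilde Y_2$ be arbitrary. The coding theorem for semideterministic broadcast channels [8], [11] preserves the input composition in both directions. Hence $\mathscr R^*$ is given by (2), with $(r_1,r_2)$ ranging over the nonnegative pairs such that

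$$
r_1\le H(f_1(X)),\qquad r_2\le I(V;\tilde Y_2),\qquad r_1+r_2\le H(f_1(X)|V)+I(V;\tilde Y_2)
$$

for some pmf $\pi(x)p(v|x)$.

**Example 2 (two deterministic components).** If also $\tilde Y_2=f_2(X)$, then $\tilde{\mathscr C}(\pi)$ is a pentagon. The map in (2) sends its two sum-rate corners to

$$
\big(p_1H(f_1)+\bar p_1I(f_1;f_2),\ \bar p_2H(f_2|f_1)\big)
\quad\text{and}\quad
\big(p_1H(f_1|f_2),\ \bar p_2H(f_2)+p_2I(f_1;f_2)\big).
$$

It sends the other three vertices into the time-division region. Kim and El Gamal achieve all these points at $L=1$, and $\mathscr C_1\subseteq\mathscr C_L$ by interleaving. So $\mathscr C_L=\mathscr R^*$ for every $L$, and Theorem 1 recovers the converse of [1, Theorem 1].

## III. Gaussian vector state components

Now let

$$\tilde Y_j=G_jX+Z_j,\qquad X\in\mathbb R^t,\quad Z_j\sim\mathcal N(0,I),$$

where $G_1$ and $G_2$ are arbitrary real matrices with $t$ columns. Other nonsingular noise covariances reduce to this case by whitening. Each codeword has average power at most $P$. For $K\succeq0$, define

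$$I_j(K)=\tfrac12\log|I+G_jKG_j^T|,\qquad F_j(K)=p_jI_1(K)+\bar p_jI_2(K).$$

**Theorem 2.** *Let $\mathscr R_{\rm G}$ be the convex hull of the nonnegative pairs that satisfy*

$$R_1\le F_1(K_1),\qquad R_2\le F_2(K)-F_2(K_1),\tag{10}$$

*or*

$$R_1\le F_1(K)-F_1(K_1),\qquad R_2\le F_2(K_1),\tag{11}$$

*for some $0\preceq K_1\preceq K$ with $\operatorname{tr}K\le P$. Then $\mathscr C_L\subseteq\mathscr R_{\rm G}$ for every $L\ge1$, and $\mathscr C_L\to\mathscr R_{\rm G}$ in Hausdorff distance as $L\to\infty$.*

The proof replaces permutations by rotations. We regard a block of inputs as a $t\times L$ matrix. The next lemma is proved in Appendix B.

**Lemma 4.** *Let $X^m$ take finitely many values, with $\frac1m\sum_l\mathsf E[X_lX_l^T]=K$. Concatenate $\lfloor L/m\rfloor$ independent copies, pad with zeros, and multiply on the right by an independent Haar orthogonal matrix $\Pi$. The resulting input $\mathbf X$ satisfies $I(\mathbf X;\tilde Y_j^L)/L\to I_j(K)$ as $L\to\infty$, for $j=1,2$.*

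*Proof of Theorem 2.* We begin with achievability. On the component BC, dirty paper coding [12] approaches

$$r_1=I_1(K_1),\qquad r_2=I_2(K)-I_2(K_1)$$

with length-$m$ codes whose average second-moment matrix $K'$ satisfies $K'\preceq K$. Append to every codeword $t$ fixed vectors whose outer products sum to $(m+t)K-mK'$. This makes the average second moment exactly $K$, with a rate loss that vanishes as $m\to\infty$.

Now repeat Section II-A with Lemma 4 in place of Lemma 1. Given $\Pi$, the rotation can be undone without changing the law of the noise, so (4) holds. The block input is bounded and has expected power at most $P$, and (3) applies in its usual form with an input cost. Substituting $(r_1,r_2)$ into (2) gives exactly (10). The pairs in (11) follow by symmetry, and the convex hull follows by time sharing.

For the converse, fix $\mu>1$ and let

$$S_\mu(X)=\sup_{V\to X\to(\tilde Y_1,\tilde Y_2)}\big[I(X;\tilde Y_1|V)-\mu I(X;\tilde Y_2|V)\big].$$

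This is concave in the law of $X$. We use two known facts, in the form given by Geng and Nair [14]. The second is the extremal inequality of Liu and Viswanath [13].

$$I(X^m;\tilde Y_1^m|V)-\mu I(X^m;\tilde Y_2^m|V)\le\sum_{l=1}^mS_\mu(X_l)\quad\text{if }V\to X^m\to(\tilde Y_1^m,\tilde Y_2^m),\tag{12}$$

$$S_\mu(X)\le\max_{0\preceq K_1\preceq K}\big[I_1(K_1)-\mu I_2(K_1)\big]\quad\text{if }\mathsf E[XX^T]\preceq K.\tag{13}$$

These are stated in [14] for invertible matrices. The general case follows on replacing $G_j$ by $(G_j^TG_j+\eta I)^{1/2}$ and letting $\eta\downarrow0$, since each mutual information changes by at most a constant times $\eta$ times the expected input energy.

Let $K$ be the average second-moment matrix of a code, so that $\operatorname{tr}K\le P$. Gaussian inputs maximize mutual information at a given second moment, and $I_j(K)$ is concave. The proof of Lemma 2 therefore holds with $I_j=I_j(K)$.

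Fix $\lambda>1$ and put $c=p_1-\lambda p_2$ and $c'=\lambda\bar p_2-\bar p_1$. Then $c'>0$ and $c'-c=\lambda-1$. Adding (5) to $\lambda-1$ times (6), and using (7), gives

$$R_1+\lambda R_2\le\lambda F_2(K)+c\alpha-c'\beta+o(1).\tag{14}$$

If $c\le0$, the right side is at most $\lambda F_2(K)+o(1)$, and (10) attains $\lambda F_2(K)$ with $K_1=0$.

If $c>0$, let $\mu=c'/c>1$. Condition on the labels, apply (12) to the positions in the blocks $\mathcal D$ with $V=(W,M_2)$, and average. Since the labels are independent of the input,

$$qN(\alpha-\mu\beta)\le q\sum_{l=1}^NS_\mu(X_l).$$

By concavity and (13), some $0\preceq K_1\preceq K$ satisfies

$$c\alpha-c'\beta\le cI_1(K_1)-c'I_2(K_1)=F_1(K_1)-\lambda F_2(K_1).$$

Up to $o(1)$, the right side of (14) is then at most the weighted sum of the two bounds in (10). The remaining weights follow by symmetry and continuity. ∎

**Remark 1.** The rate $F_1(K_1)$ is what receiver 1 would obtain if the other signal were absent in both states. Yet the precoder is matched to $G_1$ alone. Its mismatch in state 2 costs nothing, because in that state the interfering inner message is decodable within the block once $\Pi$ is known.

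## IV. Finite coherence length

In Example 2 the limit is reached at $L=1$. We now show that it need not be reached at any finite $L$, even with one deterministic component.

Let $\mathcal X=\{0,1\}^2$, and let $f_1(x)=x_1$, $f_2(x)=x_2$, and $f_3(x)=x_1\oplus x_2$. These functions act on words letter by letter. Take

$$\tilde Y_1=f_1(X),\qquad \tilde Y_2=(Q,f_Q(X)),\qquad (p_1,p_2)=(1/3,0).\tag{15}$$

The index $Q$ is drawn independently at every transmission. It equals 2 with probability $2/3$ and 3 otherwise.

**Theorem 3.** *For channel (15), the pair $(5/9,2/3)$ belongs to $\mathscr R^*$ but does not belong to $\mathscr C_L$ for any finite $L$.*

*Proof.* On the component BC, send uncoded bits on $x_1$ and an erasure code on $x_2$. This gives $(1,2/3)\in\tilde{\mathscr C}(\pi)$ for uniform $\pi$, and (2) maps this pair to $(5/9,2/3)$.

For the second claim, we use the fact that the more capable order extends to memoryless products [2, Ch. 5]. Since $H(X)\le H(f_2)+H(f_3)$, the channel $\tilde Y_2$ is more capable than one that reveals $X$, $f_2(X)$, or nothing, each with probability $1/3$. Applying Shearer's inequality [17] twice to the latter channel gives, for every input law,

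$$
I(X^m;\tilde Y_2^m)\ge\tfrac23H(f_2(X^m))+\tfrac13H(X^m|f_2(X^m))
=\tfrac13H(X^m)+\tfrac13H(f_2(X^m)).\tag{16}
$$

Fix $L$. Suppose that a sequence of codes has vanishing error probability and rates tending to $(5/9,2/3)$. We use the notation of Section II-B.

*Step 1: the converse bounds are tight.* Let $w=I(X^N;W|M_2)/N$ and $e=I(X^N;W,\mathbf B_{\mathcal D})/N$. Both $e$ and $\alpha$ are at most 1, and (16) gives $\beta\ge\alpha/3$. By Fano's inequality,

$$\tfrac59\le w+\tfrac13\alpha+o(1),\qquad \tfrac23\le e-w-\tfrac19\alpha+o(1).$$

Adding these forces $e\to1$ and $\alpha\to1$. It then follows that $w\to2/9$.

*Step 2: $M_2$ nearly determines the shared values of $f_2$.* Define

$$a=\frac1N\sum_ia_i,\qquad b=\frac1N\sum_ib_i,\qquad h=\frac1N\sum_iH(f_2(\mathbf X_i)|M_2,W_{-i}).$$

By (8), (9), and (16), we have $a\ge\alpha$, $w\ge2b/3$, and $b\ge(a+h)/3$. Hence $b\to1/3$ and $h\to0$.

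Obtain $W'$ from $W$ by erasing the values of $f_3$ while keeping all labels and indices. Then

$$
I(X^N;W|M_2,W')=H(W|M_2,W')\ge\sum_iH(W_i|M_2,W_{-i},W_i')\ge\tfrac23N(b-h).
$$

The last step holds because the $i$th term equals $\frac23b_i-I(\mathbf X_i;W_i'|M_2,W_{-i})$. Subtracting from $Nw$ gives

$$I(X^N;W'|M_2)=o(N).\tag{17}$$

*Step 3: further values of $f_2$ reveal more about $M_2$.* Among the blocks of $\mathcal D$ in which all indices of receiver 2 equal 2, select each independently with probability $2^{1-L}$. The selected set $\mathcal E$ contains each block independently with probability $z=2\cdot3^{-L-1}$. Put $W''=(W',\mathcal E,f_2(\mathbf X_{\mathcal E}))$.

The observation $W'$ already reveals all of $f_2(\mathbf X_i)$ on an i.i.d. set of blocks of density $(2/3)^{L+1}\ge z$. Therefore

$$H(f_2(\mathbf X_{\mathcal E})|M_2,\mathcal E)\le I(X^N;W'|M_2).$$

Together with (17), this gives $I(X^N;W''|M_2)=o(N)$.

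The bits in $W''$ are a subset of the $N$ bits seen by receiver 2. The subset is chosen independently of the input and has expected size $N(4/9+z)$. Given the indices, all $N$ bits together have entropy $Ne=N-o(N)$. Removing a bit lowers entropy by at most one, so

$$I(M_2;W'')=I(X^N;W'')-o(N)\ge N\left(\tfrac49+z\right)-o(N).\tag{18}$$

*Step 4: comparison with receiver 1.* We introduce an auxiliary receiver, following the approach of Gohari and Nair [15]. In a block, receiver 1 sees $f_1$ throughout with probability $1/3\ge z$, and it sees $f_3$ throughout with probability $z$. Define a block channel $J$ by making two changes. On a part of the first event having probability $z$, reveal the entire input block. On the second event, reveal no input values.

For every input law,

$$I(\mathbf X;\mathbf Y_1)-I(\mathbf X;J)=z\big[H(f_1(\mathbf X))+H(f_3(\mathbf X))-H(\mathbf X)\big]\ge0.$$

Thus $\mathbf Y_1$ is more capable than $J$. Keeping only the labels, indices, and observed values of $f_2$ in $J^n$ gives an observation with the same conditional law as $W''$. Since the messages are independent,

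$$I(X^N;\mathbf Y_1^n|M_1)\ge I(X^N;J^n|M_1)\ge I(M_2;J^n)\ge I(M_2;W'').$$

By Fano's inequality and (18),

$$NR_1\le I(X^N;\mathbf Y_1^n)-I(X^N;\mathbf Y_1^n|M_1)+o(N)\le N\left(\tfrac59-z\right)+o(N).$$

This contradicts $R_1\to5/9$. ∎

**Remark 2.** Neither single-user capacity depends on $L$. Theorems 1 and 3 show that the broadcast capacity region can, even though the receivers know their states exactly and share the same coherence intervals.

## V. Conclusion

For two receivers, private messages, and two finite-alphabet state components, we expressed the long-coherence capacity region through the fixed-composition capacity regions of the component BC. For Gaussian vector components, the corresponding limit is the state-averaged dirty paper coding region. These limits are outer bounds at every coherence length, and an example shows that the bound can be strict at every finite length. We have not determined $\mathscr C_1$ for general semideterministic or nondegraded Gaussian components, and we have not treated common messages or more than two receivers.

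## Appendix A. Proof of Lemma 1

Let $\hat\pi$ be the empirical pmf of $\mathbf X$. By the law of large numbers, $\hat\pi\to\pi$ in probability. Each letter of $\mathbf X$ has pmf $\mathsf E\hat\pi$, which tends to $\pi$. Given $\hat\pi$, the word is uniform on its type class, so

$$H(\mathbf X)\ge L\,\mathsf EH(\hat\pi)-|\mathcal X|\log(L+1)=LH(\pi)-o(L).$$

The relative entropy between the law of $\mathbf X$ and the product of its marginals is therefore $o(L)$. By data processing, the same holds for the output, that is, $\sum_lH(\tilde Y_{jl})-H(\tilde Y_j^L)=o(L)$. Memorylessness now gives

$$I(\mathbf X;\tilde Y_j^L)=\sum_lI(X_l;\tilde Y_{jl})-o(L)=LI_j(\pi)+o(L).\qquad∎$$

## Appendix B. Proof of Lemma 4

The upper bound $I(\mathbf X;\tilde Y_j^L)\le LI_j(K)$ follows from the maximum entropy property of the Gaussian law. For the lower bound we couple $\mathbf X$ to a Gaussian input, in the spirit of [18].

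Let $L\ge t$ and $\hat K=\mathbf X\mathbf X^T/L$. By polar decomposition and rotational invariance, $\mathbf X$ has the law of $\sqrt L\,\hat K^{1/2}O$. Here $O$ is a uniform $t\times L$ matrix with orthonormal rows, independent of $\hat K$. A matrix $\mathbf X'$ with i.i.d. $\mathcal N(0,K)$ columns has the same representation with its own empirical matrix $\hat K'$.

Couple the two inputs by using the same $O$, and put $\Delta=\mathbf X'-\mathbf X$. Both $\hat K$ and $\hat K'$ converge to $K$ in mean, so their square roots converge to $K^{1/2}$ in mean square. Hence

$$\mathsf E\|\Delta\|_F^2=L\,\mathsf E\|\hat K'^{1/2}-\hat K^{1/2}\|_F^2=o(L).$$

Fix $\eta>0$, and let $\mathbf Z,\mathbf Z'$ be independent standard Gaussian noise matrices. The sum of $G_j\mathbf X+\mathbf Z$ and $G_j\Delta+\sqrt\eta\,\mathbf Z'$ is an observation of $G_j\mathbf X'$ in noise of variance $1+\eta$. By data processing and subadditivity over the two channels,

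$$LI_j\!\left(\frac K{1+\eta}\right)\le I(\mathbf X;G_j\mathbf X+\mathbf Z)+I(\Delta;G_j\Delta+\sqrt\eta\,\mathbf Z').$$

The last term is at most $\mathsf E\|G_j\Delta\|_F^2/(2\eta\ln2)=o(L)$. Divide by $L$, let $L\to\infty$, and then let $\eta\downarrow0$. ∎
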